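\documentclass[10pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\id}{\mathrm{id}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\res}{\operatorname{res}}
\newcommand{\Risk}{\mathcal R}
\newcommand{\g}{\mathfrak g}

\title{Minimax super-resolution of smooth scenes from unregistered views}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study how accurately a scene can be reconstructed from $l$ aliased views whose motions are unknown. The scene is H\"older of order $\beta>1$ and satisfies a texture condition. It is point-sampled on a grid of small pitch $h$ after independent Euclidean or affine motions near the identity, drawn from an unknown law with roughly uniform sub-pixel offsets. If the motions are translations, no number of noiseless views improves the order $h^\beta$ of the worst-case error of a single view. If they include random rotations of amplitude at least $h$, that is, about one pixel across the image, a coarse-to-fine alternating algorithm attains the noiseless rate $(h/\sqrt l)^\beta$. This rate cannot be improved even when the motions are known. Under Gaussian noise of bounded variance, the algorithm remains rate-optimal in both cases for $l\le h^{-2}$. For rotations of amplitude $\alpha<h$ and unlimited views without Gaussian noise, small bounded perturbations are amplified by a factor of exact order $h/\alpha$ in the Euclidean model and $(h/\alpha)^2$ in the affine model, until the single-view error is reached. The main tool is a rigidity inequality for families of rotated lattices.
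\end{abstract}

\maketitle

\section{Introduction}

Multi-frame super-resolution merges several aliased pictures of a scene into a finer one. The idea is classical \cite{IP,FREM} and is now used in mobile phones, where hand tremor provides the motion \cite{Wr}. With known motions, $l$ views provide $l$ times more samples, and one expects the resolution to improve by a factor $\sqrt l$.

In most applications the motions must be estimated from the pictures themselves. This is circular: accurate registration requires removing the aliasing, and removing the aliasing requires accurate registration. Puy and Vandergheynst \cite{PV} address the difficulty by estimating the images and the transformations jointly. They prove that their algorithm converges to a critical point of a non-convex functional, and they obtain convincing super-resolved images with affine motions. Their analysis leaves open how close any joint method can come to the scene.

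In the present work, we answer this question for smooth textured scenes. The answer depends on how the camera moves. Suppose that a map $\phi$ of the plane commutes with translations by whole pixels. The warped scene $x\circ\phi$ seen with offset $t$ then gives the same picture as $x$ seen with offset $\phi(t)$. Under unknown translations the problem thus has an infinite-dimensional ambiguity, and we show that it cancels the whole gain in resolution. Our main result is that one pixel of random rotation restores this gain entirely.

\subsection{Problem formulation}

Let $P=h\Z^2\cap[-4,4]^2$ be the pixel grid, let $D_r$ be the centered disc of radius $r$, and put $U=D_{1/2}$. For a discrete set $S$ we write $\|v\|_S^2=h^2\sum_{u\in S}|v(u)|^2$. For a disc $D$, $\|v\|_D$ is the norm of $L^2(D)$.

The group $G$ of motions is either the Euclidean group, in which case we set $\nu=1$, or the affine group, in which case $\nu=2$. For an affine map $\xi(u)=Mu+t$, let $|\xi|=\|M\|+|t|$, where $\|M\|$ is the operator norm. Put $\Theta_r=\{g\in G:|g-\id|\le r\}$ and $\Theta=\Theta_{1/20}$. We observe
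\begin{equation}\label{model}
y_j(p)=x(\tau_jp)+n_j(p)+\sigma z_j(p),\qquad p\in P,\quad j=0,\dots,l.
\end{equation}
The reference view has $\tau_0=\id$. The other motions are independent, with an unknown law $\mu$ on $\Theta$. The $z_j(p)$ are independent standard Gaussian variables, independent of the motions. The perturbation $n_j$ is an arbitrary measurable function of $\tau_j$ with $\|n_j\|_P\le\eta$.

Registration requires some structure in the scene. We call $x$ \emph{$\kappa$-textured} if
\begin{equation}\label{texture}
\|x\circ g-x\|_U\ge\kappa|g-\id|\quad\text{and}\quad\|Z\cdot\nabla x\|_U\ge\kappa\|Z\|_U
\end{equation}
for all $g\in\Theta_{1/4}$ and all polynomial vector fields $Z$ of degree at most $3$. These conditions exclude symmetries and the aperture problem. The class $\mathcal X$ consists of the $\kappa$-textured functions with $\|x\|_{C^\beta(\R^2)}\le1$, where $\beta>1$.

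To describe the motions, write $\tau(p)=B(p+s)$. The sampling lattice $L_\tau=\tau(h\Z^2)$ depends only on $B$ and on the sub-pixel offset $s\bmod h\Z^2$. Let $\bar\mu$ be the law of this pair, $\mathsf u$ the uniform law of the offset, and $R_a$ the rotation by the angle $a$. Fix $q\ge2$. We write $\mu\in\mathcal M_\alpha$ if
\begin{equation}\label{jitter}
q^{-1}\,\pi_1\otimes\mathsf u\ \le\ \bar\mu\ \le\ q\,\pi_2\otimes\mathsf u .
\end{equation}
Here $\pi_2$ is some probability law, and $\pi_1$ is the law of $R_aB_0$, with $a$ uniform on $[-\alpha,\alpha]$ and independent of some random matrix $B_0$. Thus the offsets are roughly uniform and the rotations have amplitude at least $\alpha$. The class $\mathcal M_0$ includes laws of pure translations.

We measure the error up to a global change of coordinates:
\[
d(\hat x,x)=\min_{g\in\Theta}\|\hat x-x\circ g\|_{D_1},\qquad
\Risk_l=\inf_{\hat x}\ \sup_{x\in\mathcal X,\ \mu\in\mathcal M_\alpha,\ (n_j)}\big(\E\,d(\hat x,x)^2\big)^{1/2}.
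\]
The benchmark is the rate of nonparametric regression with $l/h^2$ samples at known positions \cite{St,Ts},
\[
\Risk_l^\circ=\eta+(h^2/l)^{\beta/2}+(\sigma^2h^2/l)^{\beta/(2\beta+2)} .
\]

\subsection{Related works}

Baker and Kanade \cite{BK} and Lin and Shum \cite{LS} derive limits on super-resolution from the conditioning of the reconstruction equations. Fu \emph{et al.} \cite{FLFZ} show that combining several pixel sizes makes super-resolution under controlled translations well posed. The obstruction studied here is different, since it is present without blur or noise.

For unknown translations, Vandewalle \emph{et al.} \cite{VSVV} prove generic uniqueness when the signal lies in a known finite-dimensional space. Robinson and Milanfar \cite{RM} compute Cram\'er--Rao bounds for joint registration and reconstruction. Aguerrebere \emph{et al.} \cite{ADBS} bound the accuracy of multi-image alignment without aliasing. These works do not give rates over a smoothness class.

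The closest work to our negative result is that of Bendory \emph{et al.} \cite{BJLSS}. For a discrete signal under uniform cyclic shifts and downsampling, they show that permuting the polyphase components preserves the likelihood. They remove this finite ambiguity with a Gaussian prior. Our warps are a continuous version of these permutations. Astronomers know a related degeneracy as pixel-phase error \cite{AK}. What we add on this side is its exact cost and its dependence on the rotations.

The algorithm combines known devices: back-projection \cite{IP}, coarse-to-fine alternation \cite{PV}, projection of nuisance directions \cite{GP}, projected stochastic gradient steps \cite{NJLS}, and Gaussian data splitting \cite{LDWR}. The new ingredient is the rigidity inequality of Lemma~\ref{rigid}, which plays the role of Korn's inequality in elasticity.

\subsection{Main contribution and organization of the paper}

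For the model above, Theorem~\ref{main} gives the minimax rate when $\alpha=0$ and when $\alpha\ge h$, provided that $\sigma=0$ or $l\le h^{-2}$. In particular, if $\alpha\ge h$, then $O(r^2)$ noiseless unregistered views give the accuracy of a sensor $r$ times finer, for every $r$. For $\sigma=0$ and unlimited views, the theorem also determines the whole transition in $\alpha$. To our knowledge, matching bounds of this kind were not previously known.

Section~\ref{sec:method} describes the algorithm. Section~\ref{sec:analysis} states the theorem and proves the upper bounds. Section~\ref{sec:lower} proves the lower bounds and discusses blur and limitations. We conclude in Section~\ref{sec:conclusion}. The rigidity inequality is proved in the appendix.

\subsection{Notations and definitions}

The $C^\beta$ norm controls the derivatives up to order $\lceil\beta\rceil-1$ and the H\"older seminorms of exponent $\beta-\lceil\beta\rceil+1$ of those of top order. We set $\gamma=\min(1,\beta-1)$, so that gradients of $C^\beta$ functions are $\gamma$-H\"older. Norms and scalar products of functions without a subscript are those of $L^2(\R^2)$. The Lie algebra $\g$ of $G$ is viewed as a space of affine vector fields.

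Positive constants $c,C$, and those implicit in $\asymp$ and $O(\cdot)$, depend only on $\beta,\kappa,q$ unless indicated otherwise. We always assume that $h$ and $\eta$ are below small constants and that $\sigma\le1$. Minimizers are chosen measurably.

\section{An alternating reconstruction technique}\label{sec:method}

The algorithm reads each view once. It registers the view to the current estimate and then corrects the estimate at a scale that decreases with time. For a small constant $s_0$ and a large constant $J$, the step sizes and the scales are
\[
t_j=\frac J{J+j},\qquad s_j=s_0t_j,\qquad
\delta_j=\max\big\{(h^2t_j)^{1/2},\ (\sigma^2h^2t_j)^{1/(2\beta+2)}\big\}.
\]

\subsection{Initialization}

Divide the grid into square blocks of side $\max(\lceil\beta\rceil,\lceil\delta_0/h\rceil)$ pixels. On each block that meets $D_3$, fit $y_0$ by least squares with a polynomial of degree less than $\beta$. Let $x^0$ be an element of the unit ball of $C^\beta$ closest to this fit in $L^2(D_3)$.

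Fix a smooth cutoff $0\le\chi\le1$, equal to $1$ on $D_1$ and supported in $D_2$, with $|\nabla\chi|\le C\chi^{1-1/\beta}$. The $\lceil\beta\rceil$-th power of any smooth cutoff has this last property. For a small constant $\epsilon$, let $\mathcal C$ be the set of functions $v$ such that
\begin{equation}\label{constraints}
\|v\|_{C^\beta}\le2,\qquad\|v-x^0\|_{C^1(D_3)}\le\epsilon,\qquad
\langle\chi(v-x^0),\chi\,\xi\cdot\nabla x^0\rangle=0\quad(\xi\in\g).
\end{equation}
The last condition fixes the coordinates. The set $\chi\mathcal C$ is convex, compact in $L^2$, and contains $\chi x^0$.

\subsection{First step of the algorithm}

Draw a fresh standard Gaussian vector $z_j'$ and set $y_j^\pm=y_j\pm\sigma z_j'$. The two copies have independent Gaussian noises of variance $2\sigma^2$. Let $P_0=P\cap D_{3/4}$, and let $\mathcal N$ be a net of $\Theta_{1/10}$ of mesh $(h^2/l)^{\beta/2}$ and of cardinality polynomial in $l/h$. We register the first copy:
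\begin{equation}\label{step1}
\hat\tau\in\operatorname*{argmin}_{\tau\in\mathcal N}\|x^{j-1}\circ\tau-y_j^+\|_{P_0}.
\end{equation}

\subsection{Second step of the algorithm}

Let $\Pi$ be the orthogonal projector of $\R^P$ onto the orthogonal complement of $\{(\chi\,\xi\cdot\nabla x^{j-1})\circ\hat\tau:\xi\in\g\}$. It removes what a small registration error could explain. Let $\varphi$ be a smooth, even, compactly supported kernel of integral one whose moments of orders $1,\dots,\lceil\beta\rceil$ vanish, and put $\varphi_\delta=\delta^{-2}\varphi(\cdot/\delta)$. We back-project the residual of the second copy:
\begin{equation}\label{step2}
\begin{gathered}
r=\Pi\big[(\chi\circ\hat\tau)(x^{j-1}\circ\hat\tau-y_j^-)\big],\qquad
b=h^2\sum_{p\in P}r(p)\,\varphi_{\delta_j}(\cdot-\hat\tau p),\\
x^j\in\operatorname*{argmin}_{v\in\mathcal C}\|\chi v-(\chi x^{j-1}-s_jb)\|.
\end{gathered}
\end{equation}

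\medskip
\noindent\textbf{Algorithm 1.} Compute $x^0$. For $j=1,\dots,l$, perform \eqref{step1} and then \eqref{step2}. Output $x^l$.
\medskip

Each view costs one search in a net of polynomial size and one convex projection. The algorithm needs no initial guess of the motions, and it does not use $\mu$, $\alpha$ or $\eta$.

\section{Error analysis}\label{sec:analysis}

\subsection{General result}

Put $\rho=\sigma h\sqrt{\log(l/h)}$. The constant $\kappa_0(\beta)>0$ below is defined in Section~\ref{sec:lower} and is needed only for the lower bounds.

\begin{theorem}\label{main}
Fix $\beta>1$, $q\ge2$ and $0<\kappa\le\kappa_0(\beta)$. There are $h_0,\eta_0>0$ such that the following statements hold in the model \eqref{model} for $h\le h_0$, $\eta\le\eta_0$, $\sigma\le1$, $\alpha\le1/50$ and $l\ge1$.
\begin{enumerate}
\item Let $\alpha=0$, and assume that $\sigma=0$ or $l\le h^{-2}$. Then
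\[\Risk_l\asymp\Risk_l^\circ+h^\beta .\]
The lower bound already holds for pure translations.
\item Let $\alpha\ge h$, and assume that $\sigma=0$ or $l\le h^{-2}$. Then
\[\Risk_l\asymp\Risk_l^\circ .\]
The lower bound holds even if the motions are revealed.
\item Let $\alpha>0$ and $\sigma=0$. Then
\[\lim_{l\to\infty}\Risk_l\asymp\eta+\min\{h^\beta,\ \eta\,(h/\alpha)^\nu\}.\]
\item Let $\alpha\ge h$. For every $l$ and every $\varepsilon>0$,
\[c_\varepsilon\big(\Risk_l^\circ+(\sigma h)^\beta l^{-\varepsilon}\big)\le\Risk_l\le C\big(\Risk_l^\circ+\rho^{\min(\beta,2)}\big).\]
\end{enumerate}
Algorithm 1 attains the upper bounds in points 1, 2 and 4.
\end{theorem}

\begin{proof}
The lower bounds are proved in Section~\ref{sec:lower}, and the upper bound of point 3 in Section~\ref{sec:unlimited}. The other upper bounds follow from Proposition~\ref{algo}. For points 1 and 2, note that $\rho=0$ if $\sigma=0$. If $l\le h^{-2}$, then
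\[
\rho^{1+\gamma}\le C\sigma h^{1+\gamma}\log(1/h)\le C\sigma h^{2\beta/(\beta+1)}\le C\Risk_l^\circ ,
\]
because $2\beta/(\beta+1)<\min(\beta,2)=1+\gamma$.
\end{proof}

\subsection{Stability of the joint problem}

Call $x'$ \emph{regular} if it is $\kappa/2$-textured and $\|x'\|_{C^\beta}\le4$.

\begin{lemma}\label{basic}
Let $L=L_\tau$ with $\tau\in\Theta_{1/10}$, and let $S=L\cap D_{0.6}$.
\begin{enumerate}
\item[(a)] A function within distance $c$ in $C^1(D_1)$ of a $\kappa$-textured function is $\kappa/2$-textured.
\item[(b)] If $x'$ is regular, $g\in\Theta_{1/4}$ and $\xi$ is affine, then $\|x'\circ g-x'\|_S\ge c|g-\id|$ and $\|\xi\cdot\nabla x'\|_S\ge c|\xi|$.
\item[(c)] Suppose that, on each block of $\lceil\beta\rceil\times\lceil\beta\rceil$ cells of $L$, the function $F$ is uniformly within $e$ of a polynomial of degree less than $\beta$. Then $\|F\|_{D_3}\le C(\|F\|_{L\cap D_4}+e)$.
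\end{enumerate}
\end{lemma}

\begin{proof}
With $\xi=g-\id$, we have
\[
\frac{x'(gu)-x'(u)}{|\xi|}=\int_0^1\nabla x'(u+t\xi(u))\cdot\frac{\xi(u)}{|\xi|}\,dt .
\]
Both this function and $Z\cdot\nabla x'/\|Z\|_U$ are Lipschitz in $\nabla x'$ for the uniform norm, which gives (a). They are also uniformly $\gamma$-H\"older on $D_1$. Any such function satisfies $\|F\|_U\le C\|F\|_S+Ch^\gamma$, which gives (b). Point (c) follows from the equivalence of the discrete and continuous norms of polynomials on each block.
\end{proof}

The next result, proved in the appendix, is the core of the paper. If two scenes can be matched on each sampling lattice, by a motion that may depend on the lattice, then a single motion matches them everywhere.

\begin{proposition}\label{stab}
Let $\alpha>0$, $\tau\sim\mu\in\mathcal M_\alpha$ and $K=1+(h/\alpha)^\nu$. Let $x'$ be regular.
\begin{enumerate}
\item[(a)] Let $w,\chi'$ be continuous and supported in $D_3$, with $0\le\chi'\le1$ and $\chi'=1$ on $D_{3/4}$. Then
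\[
\min_{\xi\in\g}\|w-\chi'\xi\cdot\nabla x'\|^2\le CK^2\,\E\min_{\xi\in\g}\|w-\chi'\xi\cdot\nabla x'\|_{L_\tau}^2 .
\]
\item[(b)] Let $x$ be continuous with $\|x-x'\|_{L^\infty(D_2)}\le c$. Then
\[
d(x',x)^2\le CK^2\,\E\res(L_\tau)^2,\qquad\text{where}\quad\res(L)=\min_{g\in\Theta_{1/4}}\|x'\circ g-x\|_{L\cap D_2}.
\]
\end{enumerate}
\end{proposition}

\subsection{Convergence of the algorithm}

\begin{proposition}\label{algo}
Let $H=0$ if $\alpha\ge h$, and $H=h^\beta$ otherwise. Put $\Phi=\Risk_l^\circ+\rho^{1+\gamma}+H$. For suitable constants $\epsilon,s_0,J$, Algorithm 1 satisfies $\E\,d(x^l,x)^2\le C\Phi^2$ for all $x\in\mathcal X$ and $\mu\in\mathcal M_\alpha$.
\end{proposition}

\begin{proof}
The error is always bounded, so we may assume $\rho\le1$.

\emph{Initialization.} A least squares fit is an orthogonal projection, here of total rank $O(\delta_0^{-2})$, and projection onto a convex set is non-expansive. Hence
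\[
\|x^0-x\|_{D_3}\le C(\delta_0^\beta+\eta)+W,\qquad\E W^k\le C_k(\sigma h/\delta_0)^k .
\]
Moreover, $\sigma h/\delta_0\le\min\{\delta_0^\beta,(\sigma h)^{1/2}\}$. Let $\mathcal G$ be the event $\|x^0-x\|_{D_3}\le\epsilon_1$, where the constant $\epsilon_1$ is small in terms of $\epsilon$. By Markov's inequality with $k=8$, the complement of $\mathcal G$ has probability at most $C(\sigma h)^4\le C\Phi^2$. From now on we condition on a value of $y_0$ in $\mathcal G$. By compactness of the H\"older ball, $\|x^0-x\|_{C^1(D_3)}$ tends to zero with $\epsilon_1$.

The map $\xi\mapsto\chi\,\xi\cdot\nabla x^0$ on $\g$ has a bounded pseudo-inverse $T^+$ by Lemma~\ref{basic}(a). Let $\Psi(\xi)=T^+[\chi(x\circ\exp\xi-x^0)]$. Taylor's formula gives
\[
|\xi-\Psi(\xi)|\le C\|x^0-x\|_{D_3}+C\big(\|x^0-x\|_{C^1(D_3)}+|\xi|^\gamma\big)|\xi| .
\]
By Brouwer's theorem, $\Psi$ has a zero with $|\xi|\le C\|x^0-x\|_{D_3}$. Set $g=\exp\xi$, $x^*=x\circ g$ and $w_j=\chi(x^j-x^*)$. For small $\epsilon_1$,
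\[
x^*\in\mathcal C,\qquad d(x^j,x)\le\|w_j\|,\qquad\|w_0\|\le C\|x^0-x\|_{D_3}.
\]

We now analyze step $j$, conditionally on the past. Write $\hat x=x^{j-1}$, $v=\hat x-x^*$, $w=\chi v$ and $\tau^*=g^{-1}\tau_j\in\Theta_{1/10}$. Then $x\circ\tau_j=x^*\circ\tau^*$, and both $\hat x$ and $\hat x\circ g^{-1}$ are regular. Define
\[
A=\|w\circ\tau^*\|_P,\qquad\Gamma=\|(|\nabla w|+\chi|\nabla v|)\circ\tau^*\|_P,\qquad\Delta=|\hat\tau-\tau^*| .
\]
In the following estimates, constants without a subscript do not depend on $\epsilon$. We have $A,\Gamma\le C\epsilon$. Mollification gives $\|\nabla w\|\le C(\|w\|/\delta+\delta^{\beta-1})$ for $\delta\le1$, and hence $\|\nabla w\|\le C\|w\|^{1-1/\beta}$. Also, $|v\nabla\chi|\le C|w|^{1-1/\beta}$. The upper bound in \eqref{jitter} therefore yields
\begin{equation}\label{AG}
\E A^2\le C\|w\|^2,\qquad\E\Gamma^2\le C\|w\|^{2-2/\beta}.
\end{equation}

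\emph{Registration error.} Let $\tau'$ be a point of $\mathcal N$ nearest to $\tau^*$, and let $Y=x^*\circ\tau^*+n_j$. Let $\zeta$ be the largest absolute scalar product on $P_0$ of $y_j^+-Y$ with a unit vector proportional to some $\hat x\circ\tau-\hat x\circ\tau'$, $\tau\in\mathcal N$. Given $\tau_j$, these products are Gaussian with variance $2\sigma^2h^2$, so $\E[\zeta^4\mid\tau_j]\le C\rho^4$. Expanding the squares in \eqref{step1} gives
\[
\|\hat x\circ\hat\tau-Y\|_{P_0}\le\|\hat x\circ\tau'-Y\|_{P_0}+2\zeta .
\]
Since $\chi=1$ on $\tau^*P_0$, we have $\|\hat x\circ\tau^*-Y\|_{P_0}\le A+\eta$. Moreover, $\hat\tau(\tau^*)^{-1}\in\Theta_{1/4}$ and $\tau^*P_0\supset L_{\tau^*}\cap D_{0.6}$. Lemma~\ref{basic}(b) thus implies $\Delta\le C(A+\Risk_l^\circ+\zeta)$.

All nonlinear terms will be bounded by
\[
\mathcal E:=\Delta\Gamma+(A+\Delta)^{1+\gamma}\le C\big(\epsilon^\gamma A+\Risk_l^\circ+\zeta\Gamma+\zeta^{1+\gamma}\big).
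\]
By \eqref{AG} and Young's inequality $\rho^2\|w\|^{2-2/\beta}\le\epsilon^{2\gamma}\|w\|^2+C_\epsilon\rho^{2\beta}$,
\begin{equation}\label{nonlin}
\E\mathcal E^2\le C\epsilon^{2\gamma}\|w\|^2+C_\epsilon\Phi^2 .
\end{equation}

\emph{The residual.} Choose $\xi\in\g$ with $|\id-\tau^*\hat\tau^{-1}-\xi|\le C\Delta^2$. On $P$,
\[
x^*\circ\hat\tau-x^*\circ\tau^*=(\xi\cdot\nabla\hat x-\xi\cdot\nabla v)\circ\hat\tau+O(\Delta^{1+\gamma}).
\]
After multiplication by $\chi\circ\hat\tau$, the first term is annihilated by $\Pi$, and the second has norm at most $C\Delta(\Gamma+\Delta^\gamma)$. Consequently,
\begin{equation}\label{resid}
r=f+e+N,\qquad f=\Pi(w\circ\hat\tau),\qquad e=\Pi e,\qquad\|e\|_P\le\eta+C\mathcal E .
\end{equation}
Given $\tau_j$ and $y_j^+$, the vectors $f,e$ are fixed and $N$ is centered with covariance at most $2\sigma^2I$.

\emph{The residual detects the error.} By Lemma~\ref{basic}(b), $f=(w-\chi\,\xi'\cdot\nabla\hat x)\circ\hat\tau$ for some $\xi'\in\g$ with $|\xi'|\le C(A+\Delta)$. Replacing $\hat\tau$ by $\tau^*$ changes this vector by at most $C\mathcal E$. Thus
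\[
\mathcal D:=\min_{\xi\in\g}\|(w-\chi\,\xi\cdot\nabla\hat x)\circ\tau^*\|_P\le\|f\|_P+C\mathcal E .
\]
By \eqref{constraints}, $w$ is orthogonal to every $\chi\,\xi\cdot\nabla x^0$. Hence, for small $\epsilon$ and all $\xi\in\g$,
\[
\|w-\chi\,\xi\cdot\nabla\hat x\|\ge(\|w\|^2+c|\xi|^2)^{1/2}-C\epsilon|\xi|\ge\|w\|/2 .
\]
If $\alpha\ge h$, apply Proposition~\ref{stab}(a) to $w\circ g^{-1}$, $\chi\circ g^{-1}$ and $\hat x\circ g^{-1}$. The change of variables preserves $\g$, and we get $\|w\|^2\le C\,\E\mathcal D^2$. For arbitrary $\alpha$, the minimizer in $\mathcal D$ satisfies $|\xi|\le CA$, so Lemma~\ref{basic}(c) gives $\|w\|\le C(\mathcal D+h^\beta+h^\gamma A)$. The last term is absorbed in mean square by \eqref{AG}. In both cases,
\begin{equation}\label{detect}
\E\|f\|_P^2\ge c\|w\|^2-C\,\E\mathcal E^2-CH^2 .
\end{equation}

\emph{Descent.} Let $\E_N$ be the expectation over $N$. Since $\|\varphi_{\delta_j}*w-w\|_\infty\le C\delta_j^\beta$, \eqref{resid} gives
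\[
\E_N\langle w,b\rangle=\langle f+e,f\rangle_P+O(\delta_j^\beta\|f+e\|_P)\ge\tfrac12\|f\|_P^2-C(\|e\|_P^2+\delta_j^{2\beta}).
\]
For every $u$ we have $h^2\sum_p|\varphi_{\delta_j}(u-\hat\tau p)|\le C(1+h^2/\delta_j^2)$. The Cauchy--Schwarz inequality and the covariance bound then give
\[
\E_N\|b\|^2\le C(1+h^2/\delta_j^2)\|f+e\|_P^2+C\sigma^2h^2/\delta_j^2 .
\]
By construction, $s_j(1+h^2/\delta_j^2)\le2s_0$ and $s_j\sigma^2h^2/\delta_j^2\le\delta_j^{2\beta}$. As $x^*\in\mathcal C$, we also have $\|w_j\|\le\|w-s_jb\|$. We expand this square and use \eqref{nonlin}--\eqref{detect}. For small $s_0$ and $\epsilon$, which are now fixed, we obtain
\[
\E\|w_j\|^2\le(1-c_1s_j)\|w_{j-1}\|^2+C_1s_j(\Phi^2+\delta_j^{2\beta}),
\]
with $c_1,C_1$ independent of $J$.

Take $J$ so large that $(\delta_{j-1}/\delta_j)^{2\beta}\le(t_{j-1}/t_j)^\beta\le1+c_1s_j/2$ for all $j$. Let $C_2\ge2C_1/c_1$ be large enough that
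\[
\E\big[\|w_j\|^2\,1_{\mathcal G}\big]\le C_2(\Phi^2+\delta_j^{2\beta})
\]
holds for $j=0$. By induction it holds for all $j$. Finally, $\delta_l^\beta\le C\Risk_l^\circ$.
\end{proof}

\subsection{Unlimited number of views}\label{sec:unlimited}

Let $\sigma=0$. We take as estimator any $x'\in\mathcal X$ for which there are motions $\tau_j'\in\Theta$, with $\tau_0'=\id$, such that $\|x'\circ\tau_j'-y_j\|_P\le\eta$ for all $j$. The true scene is one candidate.

Lemma~\ref{basic}(c), applied to the reference view, gives $\|x'-x\|_{D_3}\le C(h^\beta+\eta)$. In particular $x'$ is uniformly close to $x$ on $D_2$, and Proposition~\ref{stab}(b) applies. The choice $g=\tau_j'\tau_j^{-1}$ shows that $\res(L_{\tau_j})\le2\eta$ for every $j$.

The quantity $\res(L)^2$ is bounded and Lipschitz in $x'$ for the uniform norm on $D_3$, and $\mathcal X$ is totally bounded in this norm. By Hoeffding's inequality on a finite net, the supremum over $x'$ of the difference between its empirical and true means tends to zero in expectation, uniformly in $x$ and $\mu$. Since $\Risk_l$ is non-increasing, we obtain
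\[
\lim_l\Risk_l\le C\min\{h^\beta+\eta,\ K\eta\}=C\big(\eta+\min\{h^\beta,\eta(h/\alpha)^\nu\}\big).
\]

\section{Lower bounds}\label{sec:lower}

Let $x_\circ$ be smooth and compactly supported, with $\|x_\circ\|_{C^\beta}\le1/2$, and equal to a positive multiple of $e^{u_1}+e^{u_2}$ on $D_7$. By linear independence of exponential polynomials, no nonzero polynomial field is orthogonal to $\nabla x_\circ$ on $U$, and no $g\ne\id$ in $\Theta_{1/4}$ preserves $x_\circ$ on $U$. Compactness, together with linearization at $g=\id$, shows that $x_\circ$ is $2\kappa_0$-textured for some $\kappa_0(\beta)>0$.

Unless stated otherwise, we take $\tau(p)=Bp+t$ with $B=R_a$ and $a$ uniform on $[-\alpha,\alpha]$. The vector $t$ is independent of $B$ and has a fixed smooth product density supported in $D_{1/100}$. Given $B$, the density of the offset with respect to $\mathsf u$ is a Riemann sum of this density, and equals $1+O(h)$. This law therefore belongs to $\mathcal M_\alpha$.

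For every $\hat x$, the triangle inequality and a change of variables give
\begin{equation}\label{sep}
d(\hat x,x)+d(\hat x,x')\ge c\min_{g\in\Theta_{1/4}}\|x\circ g-x'\|_{D_{0.9}} .
\end{equation}
If $x$ and $x'$ produce data within total variation distance $1/2$, then $\Risk_l$ is at least a constant times the right-hand side. This is Le Cam's two-point argument \cite{Ts}.

\subsection{The pixel-periodic ambiguity}\label{sec:ambiguity}

Let $\alpha\le h$. Set $\epsilon=c\min\{h^\beta,\eta(h/\alpha)^\nu\}$, or $\epsilon=ch^\beta$ if $\alpha=0$. We prove that $\Risk_l\ge c\epsilon$. For $\alpha>h$, this term is dominated by $\eta$, which is treated in Section~\ref{sec:known}.

The construction works at every $2\kappa$-textured scene $x$ with $\|x\|_{C^\beta}\le1/2$. Put
\[
\phi(u)=u+\epsilon\,(\sin(2\pi u_1/h),0),\qquad x'=x\circ\phi .
\]
We have $\|\phi-\id\|_{C^\beta}\le C\epsilon h^{-\beta}$, so the chain rule gives $\|x'\|_{C^\beta}\le1$ for small $c$. Also, $\|x'-x\|_{C^1}\to0$ as $h\to0$. By Lemma~\ref{basic}(a), applied with $2\kappa$, we get $x'\in\mathcal X$.

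The two scenes are separated. If $|g-\id|\ge C\epsilon$ with $C$ large, \eqref{texture} gives $\|x'-x\circ g\|_U\ge\epsilon$. Otherwise,
\[
x'-x\circ g=\epsilon\sin(2\pi u_1/h)\,\partial_1x-(g-\id)\cdot\nabla x+O(\epsilon^{1+\gamma})\quad\text{on }U.
\]
The integral over $U$ of a $\gamma$-H\"older function against a sinusoid of period $h$ or $h/2$ is $O(h^\gamma)$. Hence
\[
\|x'-x\circ g\|_U^2\ge\epsilon^2\big(\tfrac12\|\partial_1x\|_U^2-Ch^\gamma\big)\ge c\epsilon^2 .
\]

The two scenes nevertheless produce the same data. They agree on $P$, and for $p\in P$,
\[
\phi(\tau p)=p+\phi\big(t+(B-I)p\big).
\]
Define $\tau'p=B'p+\phi(t)$, where $B'=B$ in the Euclidean model and $B'=I+D\phi(t)(B-I)$ in the affine model. If $\|B-I\|\le C\alpha$, Taylor's formula gives $|\phi(\tau p)-\tau'p|\le C\epsilon(\alpha/h)^\nu$. Thus $n_j=x\circ\tau_j'-x'\circ\tau_j$ satisfies $\|n_j\|_P\le\eta$, and it vanishes if $\alpha=0$. The scene $x'$ with motions $\tau_j$ and these perturbations gives exactly the same data as $x$ with motions $\tau_j'$ and no perturbation.

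It remains to check that the law of $\tau'$ belongs to $\mathcal M_\alpha$. The density of $\phi(t)$ differs from that of $t$ by $O(\epsilon/h)$, so its Riemann sums are $1+o(1)$. This settles the Euclidean model and the case $\alpha=0$.

In the affine model with $\alpha>0$, we change the law of $B$. Let $\mathcal B_k=\{B:\|B-I\|\le k\alpha\}$, and take $B$ uniform on $\mathcal B_{100}$. Given $t$, both $B$ and $B'$ are uniform on sets lying between $\mathcal B_{99}$ and $\mathcal B_{101}$. If $B_0$ is uniform on $\mathcal B_{97}$, then $R_aB_0$ lies in $\mathcal B_{98}$ and has density at most $1/\operatorname{vol}\mathcal B_{97}$. As $(101/97)^4<2$, both laws satisfy \eqref{jitter}, with $\pi_2$ uniform on $\mathcal B_{101}$.

\subsection{Known motions}\label{sec:known}

We now modify $x_\circ$ only in a fixed disc $D'\subset D_{0.9}\setminus D_{0.8}$, which leaves \eqref{texture} unchanged. For two such scenes,
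\[
\|x\circ g-x'\|_{D_{0.9}}\ge\max\{\kappa|g-\id|,\ \|x-x'\|-C|g-\id|\}\ge c\|x-x'\| .
\]
In a finite family of such scenes, replace an estimator by the member nearest to it for $d$. By \eqref{sep}, lower bounds for the $L^2$ loss then transfer to $d$.

Let $\psi\ne0$ be a fixed smooth function supported in $D'$. Admissible perturbations make the data of $x_\circ\pm c\eta\psi$ identical, so $\Risk_l\ge c\eta$.

Next, we use Assouad's construction \cite{Ts}. Place in $D'$ about $\delta^{-2}$ disjoint smooth bumps of width $\delta$ and height $c\delta^\beta$, with independent uniform signs. Given the motions, at least half of the bumps contain at most $Cl\delta^2/h^2$ samples each. For $\delta=c(h^2/l)^{1/2}$, these bumps contain no sample. For $\delta=c(\sigma^2h^2/l)^{1/(2\beta+2)}$ with $\sigma>0$, flipping one of them changes the law of the data by at most $1/2$ in Kullback--Leibler divergence. In either case, each of their signs is misestimated with probability at least $1/4$, and the error is at least $c\delta^\beta$. Hence $\Risk_l\ge c\Risk_l^\circ$, even with known motions.

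\subsection{Saturation under Gaussian noise}

Let $\sigma>0$, fix an integer $M\ge1$, and take $\lambda\ge1/(\sigma h)$. The scenes $x_\pm=x_\circ\pm c\lambda^{-\beta}\psi(u)\cos(\lambda u_1)$ belong to $\mathcal X$, and their distance is of order $\lambda^{-\beta}$. For small $c$, their reference views are within total variation distance $1/4$.

For any other view, condition on $B$ and $t_2$. Let $F(t_1,\theta)\in L^1(\R^P)$ be the density of $t_1$ multiplied by the Gaussian density with covariance $\sigma^2I$ and mean
\[
\big(x_\circ(Bp+t)+c\lambda^{-\beta}\psi(Bp+t)\cos(\lambda(Bp)_1+\theta)\big)_{p\in P}.
\]
At fixed $\theta$, the first $M$ derivatives of this mean in $t_1$ have Euclidean norm at most $C_M/h$. The derivative of a Gaussian density along vectors $v_1,\dots,v_k$ has $L^1$ norm at most $C_k\prod_i(|v_i|/\sigma)$, in any dimension. Therefore $\|\partial_{t_1}^MF\|_{L^1}\le C_M(\sigma h)^{-M}$.

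The two densities of the view differ by $\int Q(t_1,\lambda t_1)\,dt_1$, where $Q(t_1,\theta)=F(t_1,\theta)-F(t_1,\theta+\pi)$. Since $Q$ changes sign when $\pi$ is added to $\theta$, this integral equals
\[
2^{-M}\int\sum_{k=0}^M(-1)^k\binom Mk\,Q(t_1+k\pi/\lambda,\ \lambda t_1)\,dt_1 .
\]
The sum is an $M$-th finite difference in the first variable, so the $L^1$ norm of the integral is at most $C_M(\lambda\sigma h)^{-M}$. With $\lambda=C_M'l^{1/M}/(\sigma h)$, the complete data are within total variation distance $1/2$. Thus $\Risk_l\ge c_M(\sigma h)^\beta l^{-\beta/M}$. This completes the lower bounds of Theorem~\ref{main}.

\subsection{Influence of the sensor blur}

No point spread function removes the ambiguity of translations. Suppose that the samples are $\int x(p+t+s)\,dk(s)$, for a probability measure $k$ on $D_{1/2}$. In $x_\circ$, replace $e^{u_1}$ by $e^{u_1}(1+\epsilon\sin(2\pi u_1/h+\theta))$, with $\epsilon=ch^\beta$. Choose $\theta$ so that
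\[
m=\frac{\int e^{s_1+i(2\pi s_1/h+\theta)}\,dk(s)}{\int e^{s_1}\,dk(s)}\in[0,1].
\]
The new scene at offset $t$ gives the same view as $x_\circ$ at offset $t+(\log(1+\epsilon m\sin(2\pi t_1/h)),0)$. The argument of Section~\ref{sec:ambiguity} again gives the lower bound $ch^\beta$.

In the Euclidean model, a radially symmetric blur commutes with the motions. The upper bounds then apply to the blurred scene, provided that it is textured. For square pixels and rotation angles at most $\bar\alpha$, they apply with $\eta$ increased by $C\bar\alpha h^{\min(\beta,4)}$. Indeed, the moments of a centered square up to order three are rotation invariant. Subtracting a Taylor polynomial shows that a pixel average has derivative $O(h^{\min(\beta,4)})$ with respect to the orientation of the pixel.

\subsection{Limitations of our results}

The negative result is a worst-case statement. A stronger prior, such as a known bandwidth \cite{VSVV}, can exclude the warped scenes. The result also uses that $\mu$ is unknown. If $t$ is known to be uniform on $[0,h]^2$, then $\phi(t)$ has relative density $1+O(\epsilon/h)$, and the same construction gives only the lower bound $c\min\{h^\beta,h/\sqrt l\}$.

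We do not determine the rate for finite $l$ when $0<\alpha<h$, and the estimator of Section~\ref{sec:unlimited} is not efficient. In point 4, the powers of $\sigma h$ agree only for $\beta\le2$, and a factor $l^\varepsilon$ and a logarithm remain. The convex projections in Algorithm 1 are assumed exact, and the constants are not optimized. Finally, we treat neither sharp edges nor deblurring, and the occlusions of \cite{PV} are covered only through $\eta$.

\section{Conclusion}\label{sec:conclusion}

For smooth textured scenes, we have shown that the cost of unknown registration is governed by the amplitude of the rotations, measured in pixels. Without noise, translations of unknown law give no improvement in rate over one view. One pixel of random rotation lets an alternating algorithm match the best rate possible with known motions. Smaller rotations make the scene identifiable, but they amplify bounded perturbations, more strongly in the affine model than in the Euclidean one. These results suggest that an uncalibrated acquisition system designed for super-resolution should rotate its sensor slightly as well as shift it.

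\appendix
\section{}

We prove Proposition~\ref{stab}. Throughout, $x'$ is regular. In the affine model, let $\mathfrak a$ be the space of all affine vector fields. In the Euclidean model, let it be the space of those whose linear part commutes with $R_{\pi/2}$. In both cases, $\mathfrak a$ contains $\g$ and all the fields $g-\id$ with $g\in\Theta_{1/4}$. We write $\mathfrak a_{\mathbb C}$ for its complexification and put
\[
\|F\|_*^2=\int_{\R^2}|F(p)|^2(1+|p|)^{-10}\,dp .
\]

\begin{lemma}\label{local}
There is a constant $c_0\in(0,1]$ with the following properties.
\begin{enumerate}
\item[(a)] Let $Z(p)=z(p)-e^{im\cdot p}z'(p)$, with $z,z'\in\mathfrak a_{\mathbb C}$, $m\in\R^2$ and $|m|\le c_0$. Let $T$ be its cubic Taylor polynomial at $0$. Then $\|Z\|_*\asymp\|T\|_U\asymp\|Z\cdot\nabla x'\|_U$.
\item[(b)] Let $I$ be an interval of length at most $1$, and let $\lambda\in\R^2$ satisfy $0<\theta:=|I||\lambda|\le c_0$. Let $Z_a(p)=e^{iR_a\lambda\cdot p}z_a(p)$ with $z_a\in\mathfrak a_{\mathbb C}$. For $a,b$ independent and uniform on $I$,
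\[
\theta^{2\nu}\,\E\|Z_b\|_*^2\le C\,\E\|(Z_a-Z_b)\cdot\nabla x'\|_U^2 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For a unit vector $e$, let $F(t)=Z(te)$ and $k=m\cdot e$. Then $F''(t)=e^{ikt}(A_0+A_1t)$, where $A_0=F''(0)$ and $A_1=F'''(0)-ikA_0$ are $O(\|T\|_U)$. Integrating twice gives
\[
|Z(p)|\le C(1+|p|)^3\|T\|_U,\qquad\sup_U|Z-T|\le C|m|\,\|T\|_U .
\]
Apply the texture condition to the real and imaginary parts of $T$. For small $c_0$, we get $\|Z\|_*\le C\|T\|_U\le C\|Z\cdot\nabla x'\|_U\le C\|Z\|_*$, which is (a).

For (b), write $z_b(p)=v+Mp$, $m=R_b\lambda-R_a\lambda$ and $d_{ab}=\|(Z_a-Z_b)\cdot\nabla x'\|_U$. Let $N$ be the linear part of $z_a-z_b$. The Taylor terms of degrees one and two of $z_a-e^{im\cdot p}z_b$ are
\[
(N-ivm^{\mathsf T})p\qquad\text{and}\qquad-i(m\cdot p)\big(M+\tfrac i2vm^{\mathsf T}\big)p .
\]
In bounded degree, the norm of a product of polynomials is comparable to the product of their norms. Thus (a) gives
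\begin{equation}\label{taylor}
\|N-ivm^{\mathsf T}\|+|m|\,\big\|M+\tfrac i2vm^{\mathsf T}\big\|\le Cd_{ab}.
\end{equation}
If $|a-b|\ge|I|/10$, then $|m|\asymp\theta$.

In the Euclidean model, let $e=m/|m|$ and $e'=R_{\pi/2}e$. Then $|Ne|=|Ne'|=|(N-ivm^{\mathsf T})e'|$, so $|v||m|\le2\|N-ivm^{\mathsf T}\|$. With \eqref{taylor}, this gives $\theta(|v|+\|M\|)\le Cd_{ab}$.

In the affine model, take $a,a',b$ pairwise at distance at least $|I|/10$. The corresponding vectors $m,m'$ satisfy $|m-m'|\asymp\theta$. Comparing the second terms of \eqref{taylor} for $a$ and $a'$ bounds $v$ and then $M$, and gives $\theta^2(|v|+\|M\|)\le C(d_{ab}+d_{a'b})$.

For each $b$, these separations hold with probability bounded below. Squaring and averaging proves (b).
\end{proof}

Fix a matrix $B_0$ with singular values in $[0.9,1.1]$, and put $\Lambda_a=R_aB_0h\Z^2$. From now on, $a$ and $b$ are independent and uniform on $[-\alpha,\alpha]$, and $L$ is a uniform translate of $\Lambda_a$. For each norm $\|\cdot\|_S$ we write $\Var_S(F_a)=\frac12\E\|F_a-F_b\|_S^2$. For any family of functions $F_L$, Fubini's theorem gives
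\begin{equation}\label{unfold}
\E\|F_L\|_L^2=|\det B_0|^{-1}\,\E\int|F_{u+\Lambda_a}(u)|^2\,du .
\end{equation}

\begin{lemma}[Rigidity of rotated lattices]\label{rigid}
Let $L\mapsto\xi_L\in\mathfrak a$ be bounded and measurable. Set
\[
X_a(u)=\xi_{u+\Lambda_a}(u),\qquad\bar\xi=\E\xi_L,\qquad V=\Var_{D_{3/4}}(X_a\cdot\nabla x').
\]
Then $\Var_*(X_a)\le CV$ and $\E\|X_a-\bar\xi\|_*^2\le CK^2V$.
\end{lemma}

\begin{proof}
Let $\psi$ be a real Schwartz function with $\|\psi\|=1$ and Fourier transform supported in the open unit disc, and put $\psi_h=h^{-1}\psi(\cdot/h)$. We use the windowed Fourier transform
\[
\mathcal FX(p,\omega)=\frac1{2\pi}\int X(p+s)\,\psi_h(s)\,e^{-i\omega\cdot s}\,ds .
\]
A translation by $s$ changes $\|\cdot\|_*$ by a factor at most $(1+|s|)^5$. Plancherel's theorem therefore gives
\begin{equation}\label{planch}
\int\|\mathcal FX(\cdot,\omega)\|_*^2\,d\omega=\int\|X(\cdot+s)\|_*^2\,\psi_h(s)^2\,ds\asymp\|X\|_*^2 .
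\end{equation}

The coefficients of $\xi_{u+\Lambda_a}$ are $\Lambda_a$-periodic in $u$. Hence $X_a(u)=\sum_\lambda\xi_a^\lambda(u)e^{iR_a\lambda\cdot u}$, where $\xi_a^\lambda\in\mathfrak a_{\mathbb C}$ and $\lambda$ runs over the dual lattice of $\Lambda_0$. The points of this lattice are at least $5/h$ apart.

Fix $\omega$ and let $Z_a=\mathcal FX_a(\cdot,\omega)$. A term of the series contributes only if $|R_a\lambda-\omega|<1/h$, so at most one term does. Since $\mathfrak a$ contains the constant fields,
\[
Z_a(p)=e^{iR_a\lambda\cdot p}z_a(p)\quad\text{with }z_a\in\mathfrak a_{\mathbb C}.
\]
Put $W(\omega)=\Var_U(Z_a\cdot\nabla x')$. We claim that
\begin{equation}\label{freq}
\Var_*(Z_a)\le CW(\omega)\ \text{ for all }\omega,\qquad
\E\|Z_a\|_*^2\le CK^2W(\omega)\ \text{ for }|\omega|>1/h .
\end{equation}

If $|\omega|\le1/h$, only $\lambda=0$ contributes, and Lemma~\ref{local}(a) applies with $m=0$. If $1/h<|\omega|<4/h$, then $Z_a=0$.

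Let $|\omega|\ge4/h$. Divide $[-\alpha,\alpha]$ into the smallest number of equal intervals $I$ such that $|I||\omega|\le c_0/2$. On each interval, $R_{-a}\omega$ moves by less than $1$. Hence at most one $\lambda$ contributes on the whole interval, and it satisfies $\frac34|\omega|\le|\lambda|\le\frac54|\omega|$. Apply Lemma~\ref{local}(b) on each interval. The average of the variances within the intervals is at most the total variance, so
\[
(|I||\omega|)^{2\nu}\,\E\|Z_a\|_*^2\le CW(\omega).
\]
Since $|I||\omega|\ge c\min(1,\alpha/h)$, the second claim follows. If there are several intervals, then $|I||\omega|\ge c_0/4$, and the same inequality gives the first claim. If there is only one, the first claim follows from Lemma~\ref{local}(a), applied to $e^{-iR_a\lambda\cdot p}(Z_a-Z_b)$. This proves \eqref{freq}.

It remains to integrate $W$. Let $Y=X_a-X_b$. For $p\in U$ and every $s$,
\[
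|Y(p+s)\cdot\nabla x'(p)|\le\big(1_{D_{3/4}}|Y\cdot\nabla x'|\big)(p+s)+C|s|^\gamma|Y(p+s)| .
\]
This follows from H\"older continuity if $|s|\le1/4$, and from the boundedness of $\nabla x'$ otherwise. Plancherel's theorem now yields
\[
\int W(\omega)\,d\omega\le2V+Ch^{2\gamma}\Var_*(X_a).
\]
The quantity $\Var_*(X_a)$ is finite, and it is at most $C\int W$ by \eqref{planch} and \eqref{freq}. For small $h$, independently of $\alpha$, we conclude that $\int W\le CV$ and $\Var_*(X_a)\le CV$.

Finally, the transform of $\xi_a^0$ is $Z_a1_{|\omega|\le1/h}$, and that of $X_a-\xi_a^0$ is $Z_a1_{|\omega|>1/h}$. Integrating \eqref{freq} gives $\Var_*(\xi_a^0)\le CV$ and $\E\|X_a-\xi_a^0\|_*^2\le CK^2V$. As $\E\xi_a^0=\bar\xi$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{stab}]
By the lower bound in \eqref{jitter}, we can fix a value of $B_0$ for which the expectation on the right-hand side, taken over $L$ in place of $L_\tau$, is at most $q$ times its value under $\mu$.

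(a) Let $\xi_L\in\g$ be the minimizer on $L$. It is bounded by Lemma~\ref{basic}(b). By \eqref{unfold}, it suffices to bound the left-hand side by $CK^2Q$, where $Q=\E\|w-\chi'X_a\cdot\nabla x'\|^2$. Since $w$ does not depend on $a$ and $\chi'=1$ on $D_{3/4}$, we have $V\le Q$. Now $\bar\xi\in\g$, and Lemma~\ref{rigid} gives
\[
\|w-\chi'\bar\xi\cdot\nabla x'\|^2\le2Q+C\,\E\|X_a-\bar\xi\|_*^2\le CK^2Q .
\]

(b) Let $\epsilon=\|x-x'\|_{L^\infty(D_2)}$, let $g_L$ attain $\res(L)$, and put $\xi_L=g_L-\id\in\mathfrak a$. Since $\res(L)\le C\epsilon$, Lemma~\ref{basic}(b) gives $|\xi_L|\le C\epsilon$. By \eqref{unfold},
\[
Q:=\E\|x'\circ(\id+X_a)-x\|_{D_2}^2\le C\,\E\res(L_\tau)^2 .
\]
On $D_{3/4}$, the mean value theorem gives
\[
\big|x'\circ(\id+X_a)-x'\circ(\id+X_b)-(X_a-X_b)\cdot\nabla x'\big|\le C\epsilon^\gamma|X_a-X_b| .
\]
Thus $V\le CQ+C\epsilon^{2\gamma}\Var_*(X_a)$. The first inequality of Lemma~\ref{rigid} does not involve $K$, so $V\le CQ$ once $\epsilon$ is below a constant.

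The second inequality and \eqref{unfold} now give
\[
\E|\xi_L-\bar\xi|^2\le C\,\E\|X_a-\bar\xi\|_{D_2}^2\le CK^2Q .
\]
Hence some $g=g_L$ satisfies $|g-\id-\bar\xi|^2\le CK^2Q$. For this motion,
\[
\|x'\circ g-x\|_{D_2}^2\le2Q+C\,\E\|X_a-(g-\id)\|_{D_2}^2\le CK^2Q .
\]
Since $|g-\id|\le C\epsilon$, we have $g^{-1}\in\Theta$, and a change of variables gives $d(x',x)^2\le CK^2Q$.
\end{proof}

\end{document}
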